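\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathptmx}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}[proposition]{Assumption}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Zb}{\mathbb{Z}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Nested Simulation of Dynamic Risk on a Lattice\\ and the Risk of White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the dual method for a coherent dynamic risk measure, with a nonnegative and nonzero driver, on a $d$-dimensional binomial lattice with $N$ steps. Each terminal value is an average of $m$ inner simulations. For independent errors of bounded variance, the worst-case bias has order $m^{-1/2}N^{-1/4}$ if $d=1$, $(mN)^{-1/2}\log N$ if $d=2$, and $(mN)^{-1/2}$ if $d\ge3$. For a constant loss and identically distributed errors, the fluctuations have a universal limit which is not normal. It is the renormalized risk of spatial white noise, which we construct in every dimension. For Lipschitz losses, normal errors, and $m\le N$, switching off the dual control near the horizon gives the optimal order of error among coherent estimators. No estimator based on the same data has a better exponent.
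\end{abstract}

\section*{Introduction}

Our objective is to determine how the noise of an inner simulation affects a dynamic measure of risk. Ruszczy\'nski and Yao \cite{RY} evaluate such measures by a backward recursion, which maximizes over a dual control at every node of a lattice. They propose it as the outer stage of nested simulation, but in their example the inner stage is given by the Black--Scholes formula. If the terminal values are simulated, each of the $N$ maximizations can exploit their errors. How large is the accumulated error, what is its law, and can it be avoided?

For static measures of risk, these questions have a long history. Lee and Glynn \cite{LG} and Gordy and Juneja \cite{GJ} found, under smoothness conditions, a bias of order $1/m$ with $m$ inner samples per scenario. Broadie, Du, and Moallemi \cite{BDM}, Hong, Juneja, and Liu \cite{HJL}, and Liu \emph{et al.} \cite{LDWZ} share information between scenarios by regression or smoothing. Giles and Haji-Ali \cite{GH} use multilevel sampling. In all these works the target depends only on the law of the loss.

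For dynamic problems, the upward bias of backward induction with simulated values was discussed by Broadie and Glasserman \cite{BG}. Syed and Wang \cite{SW} treat nested expectations of a fixed depth, and Hutzenthaler, Jentzen, and Kruse \cite{HJK} treat semilinear equations with gradient-dependent terms. Their algorithms choose their own sampling points. We know of no sharp analysis of noisy values on a prescribed lattice whose depth tends to infinity.

We obtain three results, for a sublinear driver $g\ge0$, $g\not\equiv0$, and errors that are independent across nodes. The error is always measured from the noiseless lattice value.

First, if the inner variance is bounded, the standard deviation is $O(B^{-1/2})$, where $B=mN^{d/2}$. The worst-case bias has the order stated in the abstract. Thus one inner sample per node suffices for consistency, with no regularity of the loss. For identically distributed errors, $d\ge3$, and $m=o(N)$, every Lipschitz loss attains the worst-case bias asymptotically.

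Second, for a constant loss and identically distributed errors, we find the limit law of the centered estimate. It is obtained by starting the equation $\partial_tu=\frac12\Delta u+g(\nabla u)$ from mollified white noise and subtracting the mean, which diverges exactly when $d\ge2$. The limit exists in every dimension and is not normal. The closest results known to us concern heat equations with polynomial nonlinearities: Chevyrev and Mirsajjadi \cite{CM} allow Gaussian data of regularity above $-1$, while Hairer, L\^e, and Rosati \cite{HLR} and Gabriel, Rosati, and Zygouras \cite{GRZ} consider attenuated white noise. Those works use polynomial expansions, which are not available for our nonsmooth $g$. On the other hand, the linear growth of $g$ allows us to treat white noise, of regularity below $-d/2$, for all $d$.

Third, for Lipschitz losses and $m\le N$, we set the dual control to zero on the last $\lfloor(N/m)^{2/(d+2)}\rfloor$ time intervals. The error is then at most of order $B^{-1/2}$, $B^{-1/2}\log B$, and $B^{-2/(d+2)}$, for $d=1$, $d=2$, and $d\ge3$. For normal errors, these orders are optimal among convex and positively homogeneous estimators. The exponents are optimal among all estimators using the same data.

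Several ideas come from elsewhere. The three regimes, and smoothing by the heat kernel, are familiar from the matching problem; see Ajtai, Koml\'os, and Tusn\'ady \cite{AKT} and Ambrosio, Stra, and Trevisan \cite{AST}. We combine kernel bounds with an inequality of Efron--Stein type \cite{ES}, as Gloria and Otto \cite{GO} do in homogenization. Our last lower bound uses the moment matching method of Lepski, Nemirovski, and Spokoiny \cite{LNS}; see also Niles-Weed and Rigollet \cite{NR}.

Section \ref{s:problem} formulates the problem, and section \ref{s:propagation} contains deterministic estimates. The three results are proved in sections \ref{s:bias}, \ref{s:white}, and \ref{s:optimal}. Section \ref{s:application} specializes them to a portfolio of five stocks.

\section{The Nested Evaluation Problem}
\label{s:problem}

Fix a horizon $T>0$, a $d$-dimensional Brownian motion $W$, and the driver $g(z)=\max_{a\in A}a\cdot z$. The following condition is in force throughout.

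\begin{assumption}
The dual set $A\subset\Rb^d$ is convex and compact, $0\in A$, and $A\ne\{0\}$.
\end{assumption}

For $0\le t\le T$, we write $\rho_t[\varphi]=Y_0$, where
\[
Y_s=\varphi(W_t)+\int_s^t g(Z_r)\,dr-\int_s^tZ_r\,dW_r,\qquad 0\le s\le t.
\]
These evaluations are coherent (monotone, sublinear, and translation equivariant) and time-consistent. They satisfy the standard estimate
\begin{equation}
\label{L2c}
|\rho_t[\varphi]-\rho_t[\varphi']|^2\le C\,\Eb\big[(\varphi-\varphi')^2(W_t)\big];
\end{equation}
see \cite{RY,Zhang}. We use the following notation.
\begin{itemize}
\item $C$ and $c$ are positive constants depending only on $d$, $T$, and $A$, unless indicated otherwise; $\asymp$ denotes two-sided bounds, and $\sim$ means that the ratio tends to~1;
\item $\|X\|=(\Eb|X|^2)^{1/2}$ and $\sd(X)=\|X-\Eb X\|$ for a random vector $X$;
\item $|f|_p$ is the $\ell^p$-norm of a function $f$ on $\Zb^d$;
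\item $\Nc$ is a standard normal vector, and $\omega(A)=\Eb g(\Nc)>0$;
\item $\alpha_k=(k+1)^{-(d+2)/4}$.
\end{itemize}

Let $N\ge2$ and $h=\sqrt{T/N}$. A point $x\in\Zb^d$ represents the state $hx$, and we set $\varphi_h(x)=\varphi(hx)$. One step of the dual method is the coherent operator
\[
Rf(x)=\max_{a\in A}\sum_{\epsilon\in\{-1,1\}^d}\pi_a(\epsilon)f(x+\epsilon),\qquad
\pi_a(\epsilon)=\prod_{i=1}^d\frac{\exp(ha_i\epsilon_i)}{2\cosh(ha_i)}.
\]
These are the weights of the lattice implementation in \cite{RY}, multiplied by $1+O(h^4)$ so that they sum to one. The risk-neutral step, with $a=0$, is denoted by $P$. For $0\le n,k\le N$ we define
\[
U^n_k=R^{(k-n)^+}P^{\min(k,n)},\qquad \rho^{N,n}[f]=U^n_Nf(0),\qquad \rho^N=\rho^{N,0}.
\]
Thus $\rho^N$ is the dual method, and $\rho^{N,n}$ is the same method with zero control on the last $n$ time intervals. Both use $f$ only at the \emph{terminal nodes} $\{-N,-N+2,\dots,N\}^d$. These lie in one \emph{parity class}, that is, in one coset of $2\Zb^d$.

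Let $\varPhi:\Rb^d\to\Rb$ be the loss. With $m$ inner samples per node, we observe
\[
\varPhi_h+\sigma\eta,\qquad \sigma=m^{-1/2},
\]
at the terminal nodes. It is convenient to define the normalized errors $\eta(x)$ for all $x\in\Zb^d$. We always make the first assumption below, and we say when we use the second.

\begin{assumption}
\label{a:indep}
The variables $\eta(x)$ are independent and centered, with variances at most~1.
\end{assumption}

\begin{assumption}
\label{a:iid}
For each $N$, the variables $\eta(x)$ are identically distributed with variance~1. Their law may depend on $N$, but $\eta(0)^2$ is uniformly integrable over $N$.
\end{assumption}

Assumption \ref{a:iid} holds for every sequence $m=m(N)$ if the errors of the individual samples are independent and have a fixed centered law of variance~1.

\section{Propagation of Errors Through the Lattice}
\label{s:propagation}

We introduce the differences
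\[
Df(x)=\big(f(x+\epsilon)-Pf(x)\big)_{\epsilon\in\{-1,1\}^d},\qquad
\nabla f(x)=2^{-d}\sum_\epsilon\epsilon f(x+\epsilon).
\]
The increment of $f$ between adjacent points of a parity class is a difference of two components of $Df$ at a common neighbor. Put $H(y)=h^{-1}\max_{a\in A}\sum_\epsilon(\pi_a(\epsilon)-2^{-d})y_\epsilon$. Since $2^d\pi_a(\epsilon)=1+ha\cdot\epsilon+O(h^2)$ and $0\in A$, the function $H$ is nonnegative and $C$-Lipschitz, $H(0)=0$, and
\begin{equation}
\label{RH}
Rf=Pf+hH(Df),\qquad |H(Df)-g(\nabla f)|\le Ch|Df|.
\end{equation}
Moreover, $2^d\sum_\epsilon\pi_a(\epsilon)^2=\prod_i(1+\tanh^2(ha_i))\le e^{Ch^2}$. The Cauchy--Schwarz inequality, applied at each step, gives
\begin{equation}
\label{L2d}
|R^kf-R^kf'|^2\le CP^k\big[(f-f')^2\big],\qquad k\le N.
\end{equation}

The scheme is monotone, stable, and, by \eqref{RH}, consistent with $\partial_tu=\frac12\Delta u+g(\nabla u)$. For a bounded Lipschitz initial value $\varphi$, the unique bounded viscosity solution is $\rho_t[\varphi(x+\cdot)]$ \cite{PP}. The convergence theorem of Barles and Souganidis \cite{BS} therefore yields, for such $\varphi$,
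\begin{equation}
\label{conv}
R^k\varphi_h(0)\to\rho_t[\varphi]\quad\text{as } N\to\infty,\ kh^2\to t,\ k\le N.
\end{equation}

Let $p_k$ and $q_k$ be the kernels of $P^k$ and $DP^k$, so that $P^kf(x)=\sum_zp_k(z)f(x+z)$. The binomial formula gives
\[
p_k(z-\epsilon)=p_{k+1}(z)\prod_{i=1}^d\Big(1+\frac{\epsilon_iz_i}{k+1}\Big).
\]
Hence $\nabla P^k$ has the kernel $z\,p_{k+1}(z)/(k+1)$, and $|q_k(z)|\le C|z|\,p_{k+1}(z)/(k+1)$. By Stirling's formula,
\begin{equation}
\label{kernel}
p_k(z)+\sqrt{k+1}\,|q_k(z)|\le C(k+1)^{-d/2}e^{-c|z|^2/(k+1)}.
\end{equation}
In particular,
\begin{equation}
\label{norms}
|p_k|_2\le C(k+1)^{-d/4},\qquad |q_k|_1\le C(k+1)^{-1/2},\qquad |q_k|_2\le C\alpha_k.
\end{equation}

A recursion $w_{j+1}=Pw_j+hF_j$ is solved by
\begin{equation}
\label{duhamel}
w_k=P^kw_0+h\sum_{j<k}P^{k-1-j}F_j.
\end{equation}
By \eqref{RH}, every difference $w_k=U^n_kf-U^n_kf'$ has this form, with $|F_j|\le C|Dw_j|$.

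\begin{lemma}
\label{l:gronwall}
If nonnegative numbers $y_k$, $s\le k\le N$, satisfy
\[
y_k\le K+Ch\sum_{s\le j<k}(k-j)^{-1/2}y_j,
\]
then $y_k\le C'K$, where $C'$ depends only on $C$ and $T$.
\end{lemma}
\begin{proof}
For a sufficiently large constant $\varLambda$,
\begin{equation}
\label{absorb}
Ch\sum_{i\ge1}i^{-1/2}e^{-\varLambda i/N}\le C\sqrt{\pi T/\varLambda}\le\tfrac12.
\end{equation}
Consequently, $\max_ke^{-\varLambda k/N}y_k\le2K$.
\end{proof}

The next lemma bounds the influence of one terminal value, whatever the other values are.

\begin{lemma}
\label{l:influence}
Suppose $f$ and $f'$ differ only at $z$, and let $w_k=U^n_kf-U^n_kf'$. Then, for $k\le N$,
\[
|w_k(x)|+\sqrt{k+1}\,|Dw_k(x)|\le C|f(z)-f'(z)|\,(k+1)^{-d/2}e^{-|x-z|/\sqrt{k+1}}.
\]
\end{lemma}
\begin{proof}
By homogeneity, we may assume that $|f(z)-f'(z)|=1$. Fix $k$. For $j\le k$, let $y_j$ and $y_j^*$ be the $\ell^1$- and $\ell^\infty$-norms of $e^{|x-z|/\sqrt{k+1}}Dw_j(x)$. The kernels of index at most $k$ still satisfy \eqref{kernel} after multiplication by $e^{|\cdot|/\sqrt{k+1}}$. Thus \eqref{duhamel} gives
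\[
y_j\le C_1(j+1)^{-1/2}+Ch\sum_{i<j}(j-i)^{-1/2}y_i.
\]
As $\sum_{i<j}(j-i)^{-1/2}(i+1)^{-1/2}\le C$, Lemma \ref{l:gronwall} applies to $(y_j-C_1(j+1)^{-1/2})^+$ with $K=Ch$. Therefore $y_j\le C(j+1)^{-1/2}$ and $h\sum_{j\le k} y_j\le C$.

We now split the sum in \eqref{duhamel} in the middle. Using the $\ell^\infty$-norm of the kernel in the first half and its $\ell^1$-norm in the second, we obtain
\[
y_j^*\le C(j+1)^{-(d+1)/2}\Big(1+h\sum_{i<j/2}y_i\Big)+Ch\sum_{j/2\le i<j}(j-i)^{-1/2}y_i^*.
\]
By Lemma \ref{l:gronwall}, $(j+1)^{(d+1)/2}y_j^*\le C$. The same splitting bounds the weighted $\ell^\infty$-norm of $w_k$ by $C(k+1)^{-d/2}+Ch\sum_{k/2\le i<k}y_i^*\le C(k+1)^{-d/2}$.
\end{proof}

\begin{lemma}
\label{l:lipschitz}
For every Lipschitz $\varPhi$, every $v:\Zb^d\to\Rb$, and $n\le N$,
\[
|R^n(\varPhi_h+v)-R^nv-P^n\varPhi_h|_\infty\le C\Lip(\varPhi)\,nh^2.
\]
\end{lemma}
\begin{proof}
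Apply \eqref{duhamel} to $w_k=R^k(\varPhi_h+v)-R^kv$. Since $|DP^k\varPhi_h|_\infty\le C\Lip(\varPhi)h$, the bounds \eqref{norms} and Lemma \ref{l:gronwall} give $|Dw_k|_\infty\le C\Lip(\varPhi)h$. The same bound holds for $|F_k|_\infty$, and we substitute it into \eqref{duhamel}.
\end{proof}

\section{Estimates of the Bias and the Variance}
\label{s:bias}

Suppose $F$ and $F'$ are functions of finitely many independent variables of variance at most~1. If they are Lipschitz in the $z$th variable with constants $L_z$ and $L_z'$, then
\begin{equation}
\label{cov}
|\Cov(F,F')|\le\sum_zL_zL_z'.
\end{equation}
Indeed, when the variables are revealed one at a time, the martingale increments of $F$ and $F'$ have norms at most $L_z$ and $L_z'$. This inequality will control variances. The following lemma controls means.

\begin{lemma}
\label{l:mean}
Let $f$ be a centered random field with $\sup_x\Eb|f(x)|<\infty$, and let $\gamma_k=\sup_x\Eb|DP^kf(x)|$. Then, for $0\le n\le N$ and $1\le M\le N$,
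\begin{align}
\Eb\rho^{N,n}[f]&\le Ch\sum_{n\le k<N}\gamma_k,\label{mean-up}\\
\Eb\rho^{N}[f]&\ge h\sum_{k<M}\inf_x\Eb g\big(\nabla P^kf(x)\big)-Ch\sqrt{M/N}\sum_{k<M}\gamma_k.\label{mean-low}
\end{align}
\end{lemma}
\begin{proof}
Let $y_k=\sup_x\Eb|DR^kf(x)|$ and $y_k'=\sup_x\Eb|DR^kf(x)-DP^kf(x)|$. By \eqref{duhamel},
\[
y_k\le\gamma_k+y_k',\qquad y_k'\le Ch\sum_{j<k}(k-j)^{-1/2}y_j.
\]
Multiplying by $e^{-\varLambda k/N}$, summing over $k<M$, and using \eqref{absorb}, we get $\sum_{k<M}y_k\le C\sum_{k<M}\gamma_k$. It follows that $\sum_{k<M}y_k'\le Ch\sqrt M\sum_{k<M}\gamma_k$. Furthermore,
\[
\Eb R^Mf=h\sum_{k<M}P^{M-1-k}\,\Eb H(DR^kf).
\]
This is at most $Ch\sum_{k<M}\gamma_k$. Replacing $f$ by $P^nf$ and $M$ by $N-n$, we obtain \eqref{mean-up}. For \eqref{mean-low}, we write the last identity for $R^N$ and discard the nonnegative terms with $k\ge M$. In the remaining terms, $\Eb H(DR^kf)\ge\Eb g(\nabla P^kf)-Cy_k'-Ch\gamma_k$ by \eqref{RH}.
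\end{proof}

Define
\[
b_N=\Eb\rho^N[\eta],\qquad
\beta_N=\begin{cases}N^{-1/4},&d=1,\\ N^{-1/2}\log N,&d=2,\\ N^{-1/2},&d\ge3.\end{cases}
\]

\begin{theorem}
\label{t:upper}
Under Assumption \ref{a:indep}, for every $\varPhi:\Rb^d\to\Rb$ and $0\le n\le N$,
\begin{gather*}
0\le\Eb\rho^{N,n}[\varPhi_h+\sigma\eta]-\rho^{N,n}[\varPhi_h]\le\sigma\,\Eb\rho^{N,n}[\eta]\le C\sigma h\sum_{n\le k<N}\alpha_k,\\
\sd\big(\rho^{N,n}[\varPhi_h+\sigma\eta]\big)\le C\sigma N^{-d/4}.
\end{gather*}
In particular, the largest bias of the dual method is $\sigma b_N\le C\sigma\beta_N$, and it is attained by constant losses.
\end{theorem}
\begin{proof}
The first line follows from Jensen's inequality, sublinearity, and \eqref{mean-up} with $\gamma_k\le|q_k|_2\le C\alpha_k$. The second follows from \eqref{cov} and Lemma \ref{l:influence}. Finally, $h\sum_{k<N}\alpha_k\asymp\beta_N$.
\end{proof}

For finer results we use cancellation in space. Let Assumption \ref{a:iid} hold, and put $H^n_j=\1_{\{j\ge n\}}H(DU^n_j\eta)$. The field $U^n_j\eta$ is stationary, and so $DU_j^n\eta$ is centered. By \eqref{cov} and Lemma \ref{l:influence},
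\begin{equation}
\label{Hsize}
\|H^n_j(0)\|\le C\|DU^n_j\eta(0)\|\le C\alpha_j.
\end{equation}

\begin{lemma}
\label{l:cancel}
Suppose Assumption \ref{a:iid} holds. For $0\le n,n'\le N$, define
\[
w_k=U^{n'}_k\eta-U^n_k\eta,\qquad F_j=H^{n'}_j-H^n_j,\qquad \phi_j=\|F_j(0)\|/\alpha_j,
\]
and $y_k=\|Dw_k(0)\|/\alpha_k+(k+1)^{d/4}\sd(w_k(0))$. Then, for $k\le N$ and all real $L\ge1$ and $0\le s\le k/2$,
\begin{equation}
\label{cancel}
y_k\le Ch\sum_{j<s}\frac{L^{d/2}\phi_j+e^{-L/8}}{\sqrt{j+1}}
+Ch\sum_{s\le j<k}\frac{\alpha_j}{\alpha_k}\,\frac{\phi_j}{\sqrt{k-j}}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{cov} and Lemma \ref{l:influence},
\[
|\Cov(F_j(0),F_j(x))|\le C(j+1)^{-d-1}\sum_ze^{-(|z|+|x-z|)/\sqrt{j+1}}\le C\alpha_j^2e^{-|x|/(2\sqrt{j+1})}.
\]
We use this bound for $|x|>L\sqrt{j+1}$, and the bound $\alpha_j^2\phi_j^2$ for the other $x$. This gives
\[
\sum_x|\Cov(F_j(0),F_j(x))|\le C(j+1)^{-1}\big(L^d\phi_j^2+e^{-L/4}\big).
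\]
By stationarity, for every finitely supported kernel $K$,
\[
\sd\Big(\sum_zK(z)F_j(z)\Big)\le
C\min\Big\{|K|_2\,\frac{L^{d/2}\phi_j+e^{-L/8}}{\sqrt{j+1}},\ |K|_1\,\alpha_j\phi_j\Big\}.
\]
Formula \eqref{duhamel} holds with $w_0=0$, and $Dw_k$ is centered. We apply the last inequality with $K=q_{k-1-j}$ and $K=p_{k-1-j}$, choosing the first bound for $j<s$ and the second for $j\ge s$. The assertion follows from \eqref{norms} and from $(k+1)^{d/4}\le\alpha_k^{-1}(k-j)^{-1/2}$.
\end{proof}

Take $n'=N$, $s=k/2$, and $L=1$. Since $\phi_j\le C$ by \eqref{Hsize}, we obtain
\[
\|DU^n_k\eta(0)-DP^k\eta(0)\|\le Ch(k+1)^{-d/4}.
\]
Put $g_k=\Eb g(\nabla P^k\eta(0))$. As $\Eb U^n_M\eta(0)=h\sum_{k<M}\Eb H_k^n(0)$, relation \eqref{RH} yields
\begin{equation}
\label{expansion}
\Big|\Eb U^n_M\eta(0)-h\sum_{n\le k<M}g_k\Big|\le Ch^2\sum_{n\le k<M}(k+1)^{-d/4},\qquad n\le M\le N.
\end{equation}

The $i$th component of $\nabla P^k$ has the Fourier multiplier $\mathrm{i}\sin t_i\cos^kt_i\prod_{l\ne i}\cos^{k+1}t_l$. The average of $\cos^{2k}$ is $\lambda_k=4^{-k}\binom{2k}{k}$. By Parseval's identity, $\nabla P^k\eta(0)$ has the covariance matrix $s_k^2I$, where
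\[
s_k^2=(\lambda_k-\lambda_{k+1})\lambda_{k+1}^{d-1}=\frac{\lambda_{k+1}^d}{2k+1},\qquad s_k\sim(\pi k)^{-d/4}(2k)^{-1/2}.
\]
By \eqref{kernel}, the coefficients of the sum $\nabla P^k\eta(0)/s_k$ are $O(k^{-d/4})$. Lindeberg's theorem and Assumption \ref{a:iid} imply that
\begin{equation}
\label{gk}
g_k/s_k\to\omega(A)\quad\text{as }k\to\infty,\text{ uniformly in }N.
\end{equation}
For normal errors, $g_k=\omega(A)s_k$ for all $k$.

\begin{theorem}
\label{t:bias}
Suppose Assumption \ref{a:iid} holds, and let $N\to\infty$.
\begin{enumerate}
\item[(i)] We have $\liminf b_N/\beta_N>0$. Moreover,
\[
b_N\sim\frac{\omega(A)}{\sqrt{2\pi}}\,h\log N\quad\text{if }d=2,\qquad
b_N\sim h\sum_{k=0}^\infty g_k\quad\text{if }d\ge3.
\]
\item[(ii)] Let $\varPhi$ be Lipschitz, and consider the ratio
\[
\big(\Eb\rho^N[\varPhi_h+\sigma\eta]-\rho^N[\varPhi_h]\big)\big/(\sigma b_N).
\]
If $d\ge3$ and $m=o(N)$, it tends to~1. If $d=2$ and $m$ is fixed, its lower limit is at least $1/2$.
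\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{gk}, $g_k\ge c\alpha_k$ for all $k$ beyond some $k_0$ independent of $N$. The lower bound in (i) follows from \eqref{mean-low} with $M=\lfloor\theta N\rfloor$ and a small constant $\theta$. For $n=0$ and $M=N$, the right hand side of \eqref{expansion} is $O(h)$ if $d=2$, and $o(h)$ if $d\ge3$. Together with \eqref{gk} and $g_k\le C\alpha_k$, this gives the two asymptotic formulas.

To prove (ii), we apply Jensen's inequality to $R^{N-n}$, and then Lemma \ref{l:lipschitz} with $v=\sigma\eta$ and with $v=0$. Since $\Eb R^n\eta$ is constant in space,
\begin{align*}
\Eb\rho^N[\varPhi_h+\sigma\eta]&\ge R^{N-n}\big(\Eb R^n(\varPhi_h+\sigma\eta)\big)(0)\\
&\ge\rho^N[\varPhi_h]+\sigma\,\Eb R^n\eta(0)-C\Lip(\varPhi)nh^2.
\end{align*}
By \eqref{expansion}, the bias is at least
\[
\sigma h\Big(\sum_{k<n}g_k-C\big(1+\Lip(\varPhi)\big)\,nh\sqrt m\Big).
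\]
If $d\ge3$, we let $N\to\infty$ and then $n\to\infty$. If $d=2$, we take $n=\lfloor\sqrt N\rfloor$. The ratio never exceeds~1, by Theorem \ref{t:upper}.
\end{proof}

\section{The Risk of White Noise}
\label{s:white}

We now study the law of $\rho^N[\eta]$, which is the normalized error for a constant loss. For $d\ge3$, almost all of its mean is created in the first few backward steps. The next lemma shows that these steps have a negligible effect on its fluctuations.

\begin{lemma}
\label{l:key}
Under Assumption \ref{a:iid}, for $1\le n\le N$,
\[
\sd\big(\rho^N[\eta]-\rho^{N,n}[\eta]\big)\le CN^{-d/4}(n/N)^{1/4}.
\]
If $d=1$, the same bound holds for $\big|b_N-\Eb\rho^{N,n}[\eta]\big|$.
\end{lemma}
\begin{proof}
Put $\theta=\sqrt{n/N}$. By Theorem \ref{t:upper}, we may assume that $\theta$ is below a small constant. We use Lemma \ref{l:cancel} with $n'=0$ and $L=8\log(1/\theta)$. By \eqref{Hsize} and the Lipschitz continuity of $H$,
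\[
\phi_j\le C\1_{\{j<n\}}+Cy_j.
\]
With $s=k/2$, inequality \eqref{cancel} becomes
\[
y_k\le C\theta L^{d/2}+C_0\sqrt{k/N}\,L^{d/2}\max_{j<k}y_j,\qquad y_0=0,
\]
where $C_0\ge1$. Let $\bar s=N/(8C_0^2L^d)$. For $k\le2\bar s$, the coefficient of the maximum is at most $1/2$. By induction,
\[
y_k\le C\theta L^{d/2},\qquad k\le2\bar s.
\]
Since $\theta$ is small, $n=\theta^2N\le\bar s$. For $k>2\bar s$ we use \eqref{cancel} with $s=\bar s$. Its first term is at most $C\theta L^{d/2}$, because $h\sqrt{\bar s}\,L^{d/2}\le C$. Thus, for all $\bar s\le k\le N$,
\[
\alpha_ky_k\le C\bar s^{-(d+2)/4}\theta L^{d/2}+Ch\sum_{\bar s\le j<k}(k-j)^{-1/2}\alpha_jy_j.
\]
Lemma \ref{l:gronwall} now gives, for all $k\le N$,
\[
y_k\le C\theta L^{d/2+d(d+2)/4}\le C\theta^{1/2}.
\]
The case $k=N$ is the first assertion. If $d=1$, then
\[
|\Eb w_N(0)|\le h\sum_{j<N}\alpha_j\phi_j\le Ch\big(n^{1/4}+\theta^{1/2}N^{1/4}\big)\le CN^{-1/4}\theta^{1/2}.\qedhere
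\]
\end{proof}

Let $\xi$ be a white noise on $\Rb^d$, and let $G_\delta$ be the centered normal density with covariance $\delta I$. The field $\xi_\delta=G_\delta*\xi$ is stationary, and its realizations are smooth and of at most polynomial growth. We define, for each realization,
\[
V_\delta=\rho_{T-\delta}[\xi_\delta],\qquad 0<\delta<T.
\]
By \eqref{L2c}, $V_\delta$ is square integrable. We also put $\kappa=(2h)^{-d/2}$.

\begin{lemma}
\label{l:fixed}
Suppose Assumption \ref{a:iid} holds, and let $n=\lfloor\delta/h^2\rfloor$. As $N\to\infty$, the variables $\kappa\rho^{N,n}[\eta]$ converge in law to $V_\delta$, jointly for finitely many $\delta$. Their means converge as well.
\end{lemma}
\begin{proof}
Put $\zeta=\kappa P^n\eta$. The value $\kappa\rho^{N,n}[\eta]=R^{N-n}\zeta(0)$ uses $\zeta$ on one parity class. Let $[y]$ be a point of this class nearest to $y/h$. If $\zeta'$, $n'$, and $[\,\cdot\,]'$ correspond to $\delta'$, then the local limit theorem gives
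\[
\Cov\big(\zeta([y]),\zeta'([y']')\big)=\kappa^2p_{n+n'}\big([y]-[y']'\big)\to G_{\delta+\delta'}(y-y').
\]
Also, $\kappa|p_n|_\infty\to0$. By Lindeberg's theorem, the finite-dimensional laws of $\zeta([\,\cdot\,])$ converge to those of $\xi_\delta$, jointly in $\delta$. By \eqref{norms}, within the parity class,
\[
\|\zeta(x)\|\le C_\delta,\qquad\|\zeta(x)-\zeta(x')\|\le C_\delta h|x-x'|.
\]

For $\theta>0$, choose finitely many nonnegative Lipschitz functions $\psi_i$, supported in balls of radius $\theta$ with centers $y_i$. We require that $\sum_i\psi_i\le1$, with equality on the ball of radius $1/\theta$ about the origin. By \eqref{L2d} and Chebyshev's inequality, replacing $\zeta$ by $\sum_i\zeta([y_i])(\psi_i)_h$ changes $R^{N-n}\zeta(0)$ by at most $C_\delta(\theta+h)$ in the norm $\|\cdot\|$. Similarly, by \eqref{L2c}, replacing $\xi_\delta$ by $\sum_i\xi_\delta(y_i)\psi_i$ changes $V_\delta$ by at most $C_\delta\theta$.

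The functions $(c_i)\mapsto R^{N-n}\big(\sum_ic_i(\psi_i)_h\big)(0)$ are 1-Lipschitz in the maximum norm. By \eqref{conv}, they converge locally uniformly to $\rho_{T-\delta}[\sum_ic_i\psi_i]$. Hence the modified variables converge jointly in law, and we let $\theta\to0$. The means converge because the second moments are bounded, by \eqref{L2d}.
\end{proof}

\begin{theorem}
\label{t:limit}
In every dimension $d\ge1$, the following statements hold.
\begin{enumerate}
\item[(i)] A centered random variable $V$ exists, such that $\|V_\delta-\Eb V_\delta-V\|\le C\delta^{1/4}$.
\item[(ii)] We have
\[
\Eb V_\delta=\omega(A)\int_\delta^T(4\pi t)^{-d/4}(2t)^{-1/2}\,dt+O\Big(\int_\delta^Tt^{-d/4}\,dt\Big).
\]
As $\delta\to0$, this mean has a finite limit if $d=1$, and tends to infinity if $d\ge2$.
\item[(iii)] Under Assumption \ref{a:iid}, $(2h)^{-d/2}\big(\rho^N[\eta]-b_N\big)$ converges in law to $V$. If $d=1$, then also $(2h)^{-1/2}b_N\to\lim_{\delta\to0}\Eb V_\delta$.
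\end{enumerate}
\end{theorem}
\begin{proof}
Lemmas \ref{l:key} and \ref{l:fixed} and Fatou's lemma give $\sd(V_\delta-V_{\delta'})\le C\delta^{1/4}$ for $\delta'<\delta$. This proves (i).

By Lemma \ref{l:key}, $\kappa(\rho^N[\eta]-b_N)$ is within $C\delta^{1/4}$, in the norm $\|\cdot\|$, of a sequence converging in law to $V_\delta-\Eb V_\delta$. Letting $\delta\to0$, we obtain the first part of (iii). If $d=1$, the same lemmas give $\limsup_N|\kappa b_N-\Eb V_\delta|\le C\delta^{1/4}$. Thus $\kappa b_N$ and $\Eb V_\delta$ have a common finite limit.

For the formula in (ii), we take normal errors, $M=N$, and $n=\lfloor\delta/h^2\rfloor$ in \eqref{expansion}. We multiply by $\kappa$ and pass to the limit in the Riemann sums. If $d\ge2$, the first integral diverges and dominates the second.
\end{proof}

Although $\rho^N[\eta]$ depends on many independent variables, each with a small influence, it does not obey the usual central limit theorem.

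\begin{theorem}
\label{t:nonnormal}
The variable $V$ is neither normal nor constant.
\end{theorem}
\begin{proof}
For $\varphi\in L^2(\Rb^d)$, the Cameron--Martin formula and Theorem \ref{t:limit}(i) give
\[
\mu(\varphi):=\Eb\Big[V\exp\big(\xi(\varphi)-\tfrac12\|\varphi\|_{L^2}^2\big)\Big]
=\lim_{\delta\to0}\Eb\big[\rho_{T-\delta}[\xi_\delta+G_\delta*\varphi]-V_\delta\big].
\]

We first show that $\mu$ is not linear. Let $S_t\psi(x)=\rho_t[\psi(x+\cdot)]$. Fix $\varphi\in C_c^\infty(\Rb^d)$, $\lambda>0$, and $0<\delta<t<T$. Sublinearity and \eqref{L2c} yield
\begin{align*}
S_{t-\delta}(\xi_\delta+\lambda G_\delta*\varphi)&\ge S_{t-\delta}\xi_\delta-\lambda S_{t-\delta}(-G_\delta*\varphi)\\
&\ge S_{t-\delta}\xi_\delta+\lambda\big(\varphi-C_\varphi\sqrt t\big).
\end{align*}
The field $S_{t-\delta}\xi_\delta$ is the sum of a constant and a centered stationary field $X$. By Theorem \ref{t:limit}(i) with horizon $t$, the variance of $X$ stays bounded as $\delta\to0$. We apply $\rho_{T-t}$ to the last inequality and use time consistency and sublinearity:
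\[
\rho_{T-\delta}[\xi_\delta+\lambda G_\delta*\varphi]-V_\delta\ge
\lambda\big(\rho_{T-t}[\varphi]-C_\varphi\sqrt t\big)-\rho_{T-t}[X]-\rho_{T-t}[-X].
\]
By \eqref{L2c}, it follows that $\mu(\lambda\varphi)\ge\lambda(\rho_{T-t}[\varphi]-C_\varphi\sqrt t)-C_t$. If $\mu$ were linear, letting $\lambda\to\infty$ and then $t\to0$ would give $\mu(\varphi)\ge\rho_T[\varphi]$. Hence $\rho_T[\varphi]+\rho_T[-\varphi]\le0$. By \eqref{L2c}, this would extend to $\varphi(x)=a\cdot x$ with $a\in A\setminus\{0\}$. For this function, however, the sum equals $Tg(a)+Tg(-a)>0$.

Now suppose that $V$ is normal with variance $s^2\ge0$. The entropy inequality gives
\[
\lambda\mu(\varphi)\le\log\Eb e^{\lambda V}+\tfrac12\|\varphi\|_{L^2}^2=\tfrac12\lambda^2s^2+\tfrac12\|\varphi\|_{L^2}^2,\qquad\lambda>0,
\]
and thus $\mu(\varphi)\le s\|\varphi\|_{L^2}$. Take an orthonormal basis $(\varphi_i)$ of $L^2(\Rb^d)$, and define
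\[
v_J(x)=\Eb\big[V\,\big|\,\xi(\varphi_1)=x_1,\dots,\xi(\varphi_J)=x_J\big].
\]
The corresponding functions for $V_\delta-\Eb V_\delta$ are convex, and a subsequence converges almost everywhere. Therefore $v_J$ has a finite convex version. By Jensen's inequality,
\[
v_J(x)\le\Eb v_J(x+\Nc)=\mu\Big(\sum_{i\le J}x_i\varphi_i\Big)\le s|x|.
\]
A convex function with this upper bound is $s$-Lipschitz. Let $\varPi_k$ be the projection on the $k$th Wiener chaos, and regard $v_J$ as a random variable. The Hermite expansion gives $\sum_kk\|\varPi_kv_J\|^2=\Eb|\operatorname{grad} v_J|^2\le s^2$. Letting $J\to\infty$, we obtain
\[
\sum_{k\ge1}k\|\varPi_kV\|^2\le s^2=\sum_{k\ge1}\|\varPi_kV\|^2.
\]
Hence $V=\varPi_1V$, which makes $\mu$ linear. This is a contradiction.
\end{proof}

\section{Optimal Estimation by Switching Off the Dual Control}
\label{s:optimal}

An \emph{estimator} is a measurable function $\varPsi$ of the data at the terminal nodes. Its worst-case error is
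\[
\err(\varPsi)=\sup_{\Lip(\varPhi)\le1}\big\|\varPsi(\varPhi_h+\sigma\eta)-\rho^N[\varPhi_h]\big\|.
\]
In this section $1\le m\le N$, and
\[
B=mN^{d/2},\qquad n=\big\lfloor(N/m)^{2/(d+2)}\big\rfloor,\qquad
r(B)=\begin{cases}B^{-1/2},&d=1,\\ B^{-1/2}\log B,&d=2,\\ B^{-2/(d+2)},&d\ge3.\end{cases}
\]
The quantity $B$ is the order of the number of inner samples spent on a fixed ball of states. We have $1\le n\le N^{2/3}$ and, for large $N$,
\begin{equation}
\label{orders}
\sigma\alpha_n\asymp h,\qquad nh^2\asymp B^{-2/(d+2)},\qquad \sigma h\sum_{n\le k<N}\alpha_k\asymp r(B).
\end{equation}
All thresholds for $N$ below are independent of $m$.

\begin{theorem}
\label{t:switch}
Under Assumption \ref{a:indep}, $\err(\rho^{N,n})\le Cr(B)$ for large $N$ and all $m\le N$.
\end{theorem}
\begin{proof}
By Lemma \ref{l:lipschitz} with $v=0$, we have $|\rho^{N,n}[\varPhi_h]-\rho^N[\varPhi_h]|\le Cnh^2$. We add the bias and the standard deviation from Theorem \ref{t:upper}, and use \eqref{orders}.
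\end{proof}

For the lower bounds we construct random losses. Partition each parity class into cubes $Q$ of $\ell^d$ points, where $\ell=\lceil\sqrt n\rceil$. The functions $\ell^{-d/2}\1_Q$ are orthonormal in $\ell^2(\Zb^d)$. For coefficients $t=(t_Q)$, put
\[
\chi_t=\sum_Qt_Q\,\ell^{-d/2}\1_Q,\qquad f_t=P^n\chi_t.
\]
If $|t_Q|\le K$, then $\sigma|Df_t|\le\sigma|q_n|_1K\ell^{-d/2}\le CKh$. We restrict $f_t$ to the terminal parity class and use the Lipschitz extension theorem. For $0<\tau\le c/K$, it shows that $\tau\sigma f_t$ agrees at the terminal nodes with some $\varPhi_h$ having $\Lip(\varPhi)\le1$. We call such a field \emph{admissible}.

\begin{lemma}
\label{l:signs}
If the $t_Q$ are independent symmetric signs, then $\sigma\Eb\rho^N[f_t]\ge cr(B)$ for large $N$.
\end{lemma}
\begin{proof}
We apply Lemma \ref{l:mean}. By Bessel's inequality, $\gamma_k\le|q_{n+k}|_2\le C\alpha_{n+k}$. Fix $a\in A\setminus\{0\}$, so that $g(z)\ge(a\cdot z)^+$. With $j=n+k$,
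\[
a\cdot\nabla P^kf_t(x)=\sum_Qc_Qt_Q,\qquad c_Q=\ell^{-d/2}\sum_{z\in Q-x}\frac{a\cdot z}{j+1}\,p_{j+1}(z).
\]
Let $j\ge C_1n$, with a large integer constant $C_1$. Consider the ball of radius $\sqrt j$ centered at $2\sqrt j\,a/|a|$. At its points in the parity class carrying $p_{j+1}$, the summand is at least $cj^{-(d+1)/2}$, by the local limit theorem. The ball contains at least $c(\sqrt j/\ell)^d$ whole cubes $Q-x$ of that class. Hence $\sum_Qc_Q^2\ge c\alpha_j^2$. By symmetry and Khintchine's inequality, $\Eb g(\nabla P^kf_t(x))\ge c\alpha_j$ for all $x$.

With $M=\lfloor\theta N\rfloor$, inequality \eqref{mean-low} gives
\[
\Eb\rho^N[f_t]\ge ch\sum_{C_1n\le j<n+M}\alpha_j-Ch\sqrt\theta\sum_{n\le j<n+M}\alpha_j.
\]
When $M\ge2C_1n$, the first sum is at least a fixed fraction of the second, independently of $\theta$. We fix $\theta$ so small that the negative term is absorbed. Since $n\le N^{2/3}$, for large $N$ we have $M\ge 2C_1n$ and $\sigma h\sum_{n\le j<n+M}\alpha_j\ge cr(B)$.
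\end{proof}

The estimator $\rho^{N,n}$ is itself a coherent measure of risk. We can now show that no coherent estimator has a better order of error.

\begin{theorem}
\label{t:coherent}
Suppose the $\eta(x)$ are standard normal. For large $N$ and all $m\le N$, every convex and positively homogeneous estimator satisfies $\err(\varPsi)\ge cr(B)$.
\end{theorem}
\begin{proof}
Let $\eta'$ be an independent copy of $\eta$, and let $t_Q=\sign\sum_{z\in Q}\eta'(z)$. Then $\Eb[\eta'\,|\,t]=\sqrt{2/\pi}\,\chi_t$. Moreover, $P^n\eta'$ is a convex combination of translates of $\eta'$, each having the law of $\eta$. Using convexity twice, we obtain
\[
\sqrt{2/\pi}\;\Eb\varPsi(f_t)\le\Eb\varPsi(P^n\eta')\le\Eb\varPsi(\eta).
\]
The loss $\varPhi=0$ shows that $\sigma\Eb\varPsi(\eta)\le\err(\varPsi)$. Choose a constant $\tau\in(0,1]$ for which $\tau\sigma f_t$ is admissible. By sublinearity,
\begin{align*}
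\tau\sigma\Eb\rho^N[f_t]&\le\err(\varPsi)+\Eb\varPsi(\tau\sigma f_t+\sigma\eta)\\
&\le\err(\varPsi)+\tau\sigma\Eb\varPsi(f_t)+\sigma\Eb\varPsi(\eta)\le4\err(\varPsi).
\end{align*}
It remains to apply Lemma \ref{l:signs}.
\end{proof}

Giving up coherence does not improve the exponent.

\begin{theorem}
\label{t:all}
Suppose the $\eta(x)$ are standard normal, and let $\theta>0$. For $N\ge N_\theta$ and all $m\le N$, every estimator satisfies $\err(\varPsi)\ge c_\theta B^{-\theta}r(B)$.
\end{theorem}
\begin{proof}
If $d\le2$, compare $\varPhi=0$ with $\varPhi(x)=B^{-1/2}(1-|x|)^+$. As $R\ge P$, their risks differ by at least $cB^{-1/2}$. The relative entropy of the two laws of the data is at most $m|\varPhi_h|_2^2/2\le C$. Le Cam's two-point bound gives $\err(\varPsi)\ge cB^{-1/2}$, which suffices.

Let $d\ge3$, and fix an integer $J\ge1$ with $(2J+1)\theta>2$. We first construct two laws for the coefficients. For large $S$, Lagrange interpolation gives numbers $c_0,\dots,c_J$ such that $p(1)=\sum_ic_i\,p(iS)$ for all polynomials $p$ of degree at most $J$, and
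\[
|c_0-1|+\sum_{i\ge1}|c_i|\le C_J/S.
\]
The measures $\sum_ic_i^+\delta_{iS}$ and $\delta_1+\sum_ic_i^-\delta_{iS}$ have the same mass and the same moments up to order $J$. After normalization, they are the laws of $t_Q^2$ under two symmetric distributions $\nu_0$ and $\nu_1$. These have finite supports and equal moments up to order $2J$, and their second moments are at most $C_J$. With $\varepsilon=C_JS^{-1/2}$,
\[
\Eb_{\nu_0}|t_Q|\le\varepsilon,\qquad\Eb_{\nu_1}|\sign t_Q-t_Q|\le\varepsilon.
\]
We draw the $t_Q$ independently from $\nu_0$ or from $\nu_1$.

Next, we separate the two risks. Put $t'=t$ under $\nu_0$ and $t'=\sign t-t$ under $\nu_1$. For the centered field $f_{t'}$, the $\ell^1$- and $\ell^2$-bounds in \eqref{norms} give $\gamma_k\le C_J\min(\varepsilon\alpha_n,\alpha_{n+k})$. Splitting the sum at $k=n\varepsilon^{-1/2}$ and using $d\ge3$, we get $\sum_k\gamma_k\le C_J\varepsilon^{1/8}n\alpha_n$. By \eqref{mean-up} and \eqref{orders},
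\[
\sigma\Eb\rho^N[f_{t'}]\le C_J\varepsilon^{1/8}r(B).
\]
Under $\nu_1$, we have $\rho^N[f_t]\ge\rho^N[f_{\sign t}]-\rho^N[f_{t'}]$. By Lemma \ref{l:signs}, we can fix $S$, independently of $N$ and $m$, so that the two means of $\sigma\rho^N[f_t]$ differ by at least $cr(B)$.

Let $L(z)=CN^{-d/2}e^{-|z|/\sqrt{N+1}}$. By Lemma \ref{l:influence}, $\rho^N[f_t]$ is Lipschitz in $t_Q$ with the constant $\langle P^nL,\ell^{-d/2}\1_Q\rangle$. By Bessel's inequality, the squares of these constants sum to at most $|L|_2^2\le CN^{-d/2}$. Thus \eqref{cov} gives, under both laws,
\[
\sd\big(\sigma\rho^N[f_t]\big)\le C_JB^{-1/2}=o(r(B)).
\]

Finally, let $\tau=B^{-\theta}$, so that $\tau\sigma f_t$ is admissible for large $N$. The data divided by $\sigma$ are $\tau\mathsf Mt+\eta$. Here $\mathsf M$ is a matrix of norm at most~1, acting on at most $CN^d\le CB^2$ coefficients. The data can therefore be generated as
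\[
\mathsf M(\tau t+\Nc)+(I-\mathsf M\mathsf M^\top)^{1/2}\Nc',
\]
with independent standard normal vectors $\Nc$ and $\Nc'$. By the equality of moments and Taylor's formula for the normal density in $L^1$, the two laws of $\tau t_Q+\Nc_Q$ differ by at most $C_\theta\tau^{2J+1}$ in total variation. The two laws of the data thus differ by at most $C_\theta B^2\tau^{2J+1}$, which tends to zero.

Consider the test that compares $\varPsi$ with the midpoint of the two means of $\tau\sigma\rho^N[f_t]$. For large $N$, its two error probabilities sum to at least $1/2$. By Chebyshev's inequality, this sum is at most
\[
C\,\frac{\err(\varPsi)^2+C_J\tau^2B^{-1}}{\tau^2r(B)^2}.
\]
Consequently, $\err(\varPsi)\ge c\tau r(B)$ for large $N$.
\end{proof}

\section{Application}
\label{s:application}

The portfolio example of \cite{RY} has five stocks with constant coefficients and the driver $g(z)=\gamma|z|$. Suppose the portfolio consists of puts that expire after the risk horizon and are repriced by simulation. The loss is then a Lipschitz function of $W_T$, and the inner variance is bounded. After rescaling, Theorems \ref{t:upper} and \ref{t:switch} apply.

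With one inner sample per node, the dual method has bias $O(N^{-1/2})$ and standard deviation $O(N^{-5/4})$. If the errors are idealized as standard normal, Theorem \ref{t:bias} shows that the bias is asymptotic to
\[
\frac{8\sqrt2}{3\sqrt\pi}\,\gamma h\sum_{k\ge1}\frac{\lambda_k^{5/2}}{\sqrt{2k-1}}\approx0.72\,\gamma h.
\]
In that case, independent repetitions agree with each other far more closely than with the noiseless value. Omitting the maximization on the last $\lfloor N^{2/7}\rfloor$ time intervals reduces the total simulation error to $O(N^{-5/7})$. This change preserves coherence and time consistency, and it removes the optimization from the largest layers of the lattice.

\end{document}
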